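# Revisiting Progressively Balanced Sampling: How Many Rounds of Pseudo-Labeling Do Gaussian Classes Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressively balanced sampling (PBS) with K-means pseudo-labels is used to remove class imbalance without labels. Its justification in ImGCL (Zeng et al. 2023) is a local convergence rate of $2/\pi$, which does not say how long it takes to approach balance. We answer this question at the population level for a fixed representation with $M$ Gaussian classes of identity covariance, and for K-means solutions that cannot be improved by relocating one center. Let the rarest class have frequency $1/\rho$, let the distances between class means lie in $[\delta,\Delta]$, and let the dimension be $d\ge\log\rho$. We prove that $T$ rounds, with any sampling schedule and at most $e^d$ clusters per round, leave the rarest class a share of at most $(C(1+\Delta^2))^T/\rho$. Conversely, if $\delta^2\ge C_M\log\rho$, a geometrically decreasing number of clusters gives every class a share of order at least $\min\{1/M,(c_M\delta^2)^T/\rho\}$. For two classes with $C\log\rho\le\Delta^2\le\rho^{o(1)}$, the optimal number of rounds is therefore $(1+o(1))\log\rho/\log\Delta^2$. If instead two classes are always split into two clusters, as in ImGCL, then no number of rounds suffices once $\rho\ge C(1+\Delta^2)$.

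## 1 Introduction

Clustering is a standard source of pseudo-labels in self-supervised learning (Caron et al. 2018). It also suggests a simple treatment of long-tailed data: cluster the data, sample more evenly from the clusters, and repeat. Zeng et al. (2023) build their graph contrastive learning framework ImGCL on this loop, combining K-means with the PBS rule of Kang et al. (2020). For two Gaussian classes, their Proposition 1 states that the decision boundary converges to the balanced optimum at the linear rate $2/\pi$.

That statement, however, assumes that the boundary is already close to the optimum. Its proof also ties the class ratio of the current sample to the current boundary, so the sample is in effect assumed to be nearly balanced. Under severe imbalance, K-means prefers splitting the head class to isolating the tail class, and the loop may never come close. This raises a question:

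*How much imbalance can $T$ rounds of pseudo-label resampling remove, under the best choice of cluster counts and sampling schedule?*

Earlier work covers two extremes. For a single K-means run on two ball-shaped classes, Li and Cao (2026) show that the ratio of separation to radius must be of order $\sqrt\rho$. For repeated runs, Vo et al. (2024) iterate the formula of Zador (1982), which holds as the number of clusters tends to infinity in a fixed dimension. It predicts that a density ratio $\rho$ becomes $\rho^{(d/(d+2))^T}$, so balance takes about $(d/2)\log\log\rho$ rounds. Neither result gives the number of rounds needed with finitely many clusters.

In this paper, we determine that number for Gaussian classes in a fixed representation, with K-means solved to single-swap optimality. Our contributions are as follows.

- *A lower bound for all schedules.* If $\rho$ and the cluster counts are at most $e^d$, then $T$ rounds multiply the share of the rarest class by at most $(C(1+\Delta^2))^T$, with $C$ absolute (Proposition 1).
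- *A matching construction.* If $d\ge\log\rho$ and $\delta^2\ge C_M\log\rho$, an explicit schedule gains a factor $c_M\delta^2$ per round until the sample is balanced (Proposition 2). For two classes in this regime, the squared separation required by $T$ rounds is $\rho^{1/T}$, up to absolute constants.
- *The need for many clusters.* If the number of clusters is bounded and one class is sufficiently dominant, the sampling weights stay bounded forever, in every dimension (Proposition 3).

## 2 Background

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. Related work is discussed further in Appendix B.

**Imbalanced Gaussian Classes.** There are $M\ge2$ classes in $\mathbb R^d$. Class $k$ has law $\gamma_k=\mathcal N(\mu_k,I_d)$ and frequency $\pi_k$, with $\pi_1\ge\dots\ge\pi_M>0$. The unlabeled pool is $P_0=\sum_k\pi_k\gamma_k$. We write
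$$\rho=1/\pi_M,\qquad \delta=\min_{k\ne l}|\mu_k-\mu_l|,\qquad \Delta=\max_{k,l}|\mu_k-\mu_l|.$$
The usual imbalance ratio $\pi_1/\pi_M$ lies between $\rho/M$ and $\rho$. The data model analyzed in ImGCL is the case $M=2$, $d=1$.

**K-means Clustering.** The cost of a codebook $z_1,\dots,z_K$ under a distribution $P$ is $\int\min_j|x-z_j|^2\,dP$. Its clusters are the Voronoi cells $V_1,\dots,V_K$. We call the codebook *stable* if moving one center to any point of $\mathbb R^d$ cannot lower the cost. Every global minimizer is stable. A fixed point of Lloyd's algorithm need not be.

## 3 The Limits of Clustering Based PBS

We first define the iteration. We then give the lower bound and a schedule that attains it, and finally consider small numbers of clusters. All proofs are in Appendix A.

### 3.1 PBS with Pseudo-Labels

Round $t\ge1$ has a cluster count $K_t\ge2$ and a mixing parameter $\alpha_t\in[0,1]$. It takes a stable codebook with $K_t$ centers for the current sample distribution $P_{t-1}$. PBS selects cell $V_j$ with probability $\alpha_tP_0(V_j)+(1-\alpha_t)/K_t$ and draws a point of the pool from that cell. Thus $w_0=1$ and
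$$P_t=w_tP_0,\qquad w_t=\alpha_t+\frac{1-\alpha_t}{K_tP_0(V_j)}\quad\text{on }V_j. \tag{1}$$
The *share* of class $k$ is $q_{t,k}=\pi_k\int w_t\,d\gamma_k$. We call $P_t$ *balanced* if every share is at least $1/(2M)$.

As in the theoretical analysis of ImGCL, the representation is fixed and each round acts on the sample produced by the previous one. Encoder training and node centrality are not modeled. ImGCL uses $K_t=M$ and lets $\alpha_t$ decrease linearly to zero.

### 3.2 A Lower Bound on the Number of Rounds

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Suppose that $\rho\le e^d$ and $K_t\le e^d$ for all $t$. Then, for all mixing parameters and all choices of stable codebooks,*
$$q_{T,M}\le\frac{\big(C_0(1+\Delta^2)\big)^T}{\rho}\qquad\text{for every }T\ge1.$$

**Interpretation.** Splitting a large cluster saves at least $c/K$ in cost. Giving a class of share $q$ its own center saves about $q\Delta^2$. So the class gets its own cluster only if $1/K\lesssim q\Delta^2$, and resampling then raises its share to about $1/K$. The proposition shows that nothing does substantially better, even after earlier rounds have distorted the distribution. The schedule may be chosen with full knowledge of the classes. Appendix A.2 also gives a version for size-constrained K-means.

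### 3.3 A Matching Schedule

The construction starts with many clusters and divides their number by about $\delta^2$ in each round.

> **Algorithm 1: PBS with a decreasing number of clusters**
>
> **Input:** the pool $P_0$. **Parameters:** $M,\rho,T$, a ratio $A$, a step $\varepsilon$.
>
> For $t=1,\dots,T$:
> 1. Set $K_t=\max\{M,\lceil\rho/A^t\rceil\}$.
> 2. Take any stable codebook with $K_t$ centers for $P_{t-1}$.
> 3. Form $P_t$ by (1), with $\alpha_t=1-\varepsilon$ if $t<T$ and $\alpha_T=0$.

**Proposition 2.** *There are an absolute constant $\varepsilon>0$ and constants $c_M,C_M>0$ depending only on $M$ with the following property. Suppose that $d\ge\log\rho$ and $\delta^2\ge C_M\log\rho$. Put $\tau=e^{-\delta^2/1000}$. For every $T\ge1$, Algorithm 1 with $A=c_M\delta^2$ gives*
$$q_{T,k}\ge\frac{1-\tau}{K_T}\qquad\text{for every class }k.$$
*If $A^T\ge\rho/M$, then $K_T=M$ and every share is within $\tau$ of $1/M$. In that case the final clusters, suitably numbered, classify each class with error at most $\tau$.*

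**Interpretation.** A class that owns one of $K_t$ clusters receives a share of about $\varepsilon/K_t$ or more. This is enough for it to keep a cluster when their number drops by the factor $A$. Keeping $\alpha_t$ close to one prevents the weights inside the head classes from becoming more and more uneven. The proof uses $\rho$ and $\delta$ only as bounds, so their exact values need not be known.

Let $T^*$ be the least number of rounds in which some schedule with $K_t\le e^d$ produces a balanced sample. Algorithm 1 has $K_t\le\rho\le e^d$, so the two propositions give the following, whether the stable codebooks are chosen favorably or adversarially.

**Corollary 1.** *If $d\ge\log\rho$ and $\delta^2\ge C_M\log\rho$, then*
$$\frac{\log(\rho/(2M))}{\log\big(C_0(1+\Delta^2)\big)}\le T^*\le\left\lceil\frac{\log(\rho/M)}{\log(c_M\delta^2)}\right\rceil.$$
*If in addition $M$ is fixed, $\rho\to\infty$, $\Delta=\delta^{1+o(1)}$ and $\delta=\rho^{o(1)}$, then $T^*=(1+o(1))\log\rho/\log\delta^2$.*

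### 3.4 PBS with Few Clusters

Let $\eta=1-\pi_1$ be the total frequency outside the head class.

**Proposition 3.** *Suppose that $K_t\le\bar K$ for all $t$.*

*(a) There is $b>1$, depending only on $\bar K$, such that the following holds in every dimension and for all mixing parameters. If $\eta(1+\Delta^2)\le b^{-2}$, then in every round $w_t\le b$ and every cluster has $\gamma_1$-measure at least $1/b$.*

*(b) If $\bar K\le e^d$, $\bar K\eta(\Delta^2+\log\bar K)\le c$, and $\alpha_t\ge1-\varepsilon$ for all $t<T$, then $w_T\le C$. Here $c,C$ are absolute and $\varepsilon$ is the constant of Proposition 2.*

**Interpretation.** The tail classes keep a total share of at most $b\eta$ in (a) and $C\eta$ in (b), however many rounds are run. More rounds therefore cannot substitute for more clusters.

## 4 Case Study: Two Gaussian Classes

Let $M=2$, so that $\delta=\Delta$ and $\eta=1/\rho$.

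First take $K_t=2$, as in ImGCL, and suppose that $\rho\ge C(1+\Delta^2)$. By Proposition 3(a), both clusters always contain a constant fraction of the head class. The boundary therefore stays within a constant distance of $\mu_1$, whereas the balanced Bayes boundary is at distance $\Delta/2$. The balanced error stays above an absolute constant, although its optimum is at most $e^{-\Delta^2/8}$. For large $\Delta$, the neighborhood in which the rate $2/\pi$ is claimed is never reached.

Now allow any schedule with $K_t\le e^d$, where $d\ge\log\rho$. Table 1 lists the consequences of Corollary 1.

| Squared separation $\Delta^2$ | Rounds with $K_t=2$ | Rounds with the best schedule |
|---|---|---|
| $\rho^{0.6}$ | never balanced | $2$ |
| $\rho^{0.3}$ | never balanced | $4$ |
| $\rho^{\kappa}$, with $0<\kappa<1$ and $1/\kappa\notin\mathbb N$ | never balanced | $\lceil1/\kappa\rceil$ |
| $C\log\rho$, with $C$ large | never balanced | $(1+o(1))\log\rho/\log\log\rho$ |

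*Table 1: Rounds needed to balance two classes, for sufficiently large $\rho$.*

For example, when $\Delta^2=\rho^{0.3}$, Algorithm 1 uses on the order of $\rho^{0.7}$, $\rho^{0.4}$ and $\rho^{0.1}$ clusters, and then two. No schedule succeeds in three rounds. By Proposition 3(b), the largest cluster count, of order $\rho/\Delta^2$, is also optimal among schedules with $\alpha_t\ge1-\varepsilon$ before the last round.

## 5 Conclusion

For a fixed number of well-separated Gaussian classes at comparable distances, in dimension at least $\log\rho$, each round of clustering based PBS can remove a factor of order $\Delta^2$ of imbalance. With at most $e^d$ clusters, no schedule does better. The results concern population distributions, fixed representations and stable codebooks, and the constants are not optimized. They make no numerical prediction for the benchmarks of ImGCL. Whether retraining the encoder between rounds can beat the bound remains open.

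## References

Borell, C. 1975. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30: 207–216.

Bradley, P. S.; Bennett, K. P.; and Demiriz, A. 2000. Constrained k-means clustering. Technical report, Microsoft Research.

Caron, M.; Bojanowski, P.; Joulin, A.; and Douze, M. 2018. Deep clustering for unsupervised learning of visual features. In *ECCV*.

Dong, X.; Ghosh, S.; Mukherjee, S. S.; and Talukdar, H. 2026. Kernelised covariance matrices, dimension reduction and imbalanced spectral clustering. arXiv:2610.33177.

Graf, S.; Luschgy, H.; and Pagès, G. 2012. The local quantization behavior of absolutely continuous probabilities. *Annals of Probability*, 40(4): 1795–1828.

Kang, B.; et al. 2020. Decoupling representation and classifier for long-tailed recognition. In *ICLR*.

Kanungo, T.; et al. 2004. A local search approximation algorithm for k-means clustering. *Computational Geometry*, 28: 89–112.

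Li, R.; and Cao, J. 2026. The condition-number principle for prototype clustering. arXiv:2604.07744.

Sudakov, V. N.; and Tsirelson, B. S. 1978. Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics*, 9: 9–18.

Vo, H. V.; et al. 2024. Automatic data curation for self-supervised learning: A clustering-based approach. arXiv:2405.15613.

Xiong, H.; Wu, J.; and Chen, J. 2009. K-means clustering versus validation measures: A data-distribution perspective. *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, 39(2): 318–331.

Zador, P. 1982. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory*, 28(2): 139–149.

Zeng, L.; Li, L.; Gao, Z.; Zhao, P.; and Li, J. 2023. ImGCL: Revisiting graph contrastive learning on imbalanced node classification. In *AAAI*. arXiv:2205.11332.

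Zhang, Y.; et al. 2020. Progressive cluster purification for unsupervised feature learning. arXiv:2007.02577.

## Appendix A: Mathematical Proofs

### A.1 Preliminaries

Let $\xi$ be standard normal and $\bar\Phi(h)=\Pr(\xi>h)$. For $h\ge0$,
$$\bar\Phi(h)\le e^{-h^2/2},\qquad \mathbb E(\xi-h)_+\le\frac{e^{-h^2/2}}{1+h^2},\qquad \mathbb E(\xi-h)_+^2\le\frac{8\bar\Phi(h)}{(1+h)^2}. \tag{2}$$
The first two bounds are standard. The third follows by integrating $2y\,\bar\Phi(h+y)\le2y\,\bar\Phi(h)e^{-hy-y^2/2}$ over $y\ge0$. We also use the Gaussian isoperimetric inequality in the following form.

**Fact 1** (Borell 1975; Sudakov and Tsirelson 1978). *Let $\gamma=\mathcal N(\mu,I_d)$ and let $f\ge0$ be $L$-Lipschitz. If $\gamma(f>0)\le\bar\Phi(h)$, then $\gamma(f>Ly)\le\bar\Phi(h+y)$ for all $y\ge0$.*

Given a codebook and a distribution $P$, define
$$g_j(x)=\Big(\min_{i\ne j}|x-z_i|^2-|x-z_j|^2\Big)_+,\qquad D_j=\int g_j\,dP,\qquad m_j=P(V_j).$$
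Thus $D_j$ is the cost of deleting $z_j$. The function $g_j$ vanishes outside $V_j$, and it can only increase when other centers are removed.

**Lemma 1.** *Let $P=wP_0$ be a probability distribution with $0<a\le w\le b$. Every stable codebook for $P$ with $K\ge2$ centers satisfies the following, for all $j$ and $k$.*

*(a) $D_j\ge cK^{-1}(bK)^{-2/d}$ and $D_j\ge caK^{-3}$. In particular, $D_j\ge c_0/K$ for an absolute $c_0>0$ whenever $b\le2e^d$ and $K\le e^d$.*

*(b) The centers are distinct, $z_j$ is the mean of $P(\cdot\mid V_j)$, and $D_j\le m_j|z_i-z_j|^2$ for $i\ne j$.*

*(c) With $\sigma_j=\sqrt{2\log(b/m_j)}$,*
$$|z_j-\mu_k|\le\sigma_j+\frac1{1+\sigma_j^2}+\Delta\min\Big\{1,\frac{b(1-\pi_k)}{m_j}\Big\}.$$

*(d) If $m_j<1/K$, then*
$$D_j\le24\,m_j\big(1+\log(b/m_j)\big)+12\Delta^2\min\{m_j,\,b(1-\pi_k)\}.$$
*The right side is increasing in $m_j\in(0,b]$.*

*Proof.* (a) Let $I(y)=\int(\min_i|x-z_i|^2-|x-y|^2)_+\,dP$ be the gain from inserting a center at $y$. Deleting $z_j$ afterwards costs at most $D_j$. Stability therefore gives $D_j\ge I(y)$ for all $j$ and $y$.

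Choose a cell $V_i$ with $m_i\ge1/K$, and let $X\sim P(\cdot\mid V_i)$. For a unit vector $e$, put $Y=\langle X-z_i,e\rangle$ and $s=\mathbb EY_+$. Then
$$I(z_i+se)\ge m_i\,\mathbb E(2sY-s^2)_+\ge m_i(2s\,\mathbb EY_+-s^2)=m_is^2.$$
Averaging over the unit sphere shows that some $e$ has $s\ge c\,\mathbb E|X-z_i|/\sqrt d$.

The density of $X$ is at most $bK(2\pi)^{-d/2}$, and a ball of radius $r$ has volume at most $(2\pi\mathrm e\, r^2/d)^{d/2}$. Hence $\Pr(|X-z_i|\le r)\le1/2$ for $r=\sqrt{d/(4\mathrm e)}\,(bK)^{-1/d}$. So $s\ge c(bK)^{-1/d}$, which proves the first bound.

This estimate of the insertion gain holds for any codebook. Applied to $P_0$, it gives a point with gain at least $cK^{-3}$ under $P_0$. Since $P\ge aP_0$, the second bound follows.

(b) A repeated center would have $D_j=0$. So the centers are distinct and the cells have positive mass. If $z_j$ were not the mean of its cell, moving it there would lower the cost. Reassigning all of $V_j$ to $z_i$ then costs exactly $m_j|z_i-z_j|^2$.

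(c) For a unit vector $e$ and any real $y$,
$$\langle z_j-\mu_k,e\rangle\le y+\frac b{m_j}\int\big(\langle x-\mu_k,e\rangle-y\big)_+\,dP_0.$$
For $y=\sigma_j+\Delta$, the integral is at most $\mathbb E(\xi-\sigma_j)_+$. For $y=\sigma_j$, it is at most $\mathbb E(\xi-\sigma_j)_++(1-\pi_k)\Delta$. Now apply (2).

(d) Take $i$ with $m_i\ge1/K$, and let $\zeta$ be the last term in (c) for the index $j$. Both $z_i$ and $z_j$ lie within $\sigma_j+1+\zeta$ of $\mu_k$. By (b), $D_j\le12m_j(\sigma_j^2+1+\zeta^2)$. Finally, $m_j\zeta^2\le\Delta^2\min\{m_j,b(1-\pi_k)\}$. ∎

Lemma 1(d) loses a logarithmic factor. The next lemma removes it, and it does not require stability.

**Lemma 2.** *Let $\gamma=\mathcal N(\mu,I_d)$. Consider any $n\ge2$ distinct centers, and let $R=\min_i|z_i-\mu|$.*

*(a) Suppose that a center other than $z_j$ is at distance $R$ from $\mu$. With $h=(|z_j-\mu|-R)/2$,*
$$\gamma(V_j)\le e^{-h^2/2},\qquad \|g_j\|_{L^2(\gamma)}\le C\Big(1+\frac R{1+h}\Big)e^{-h^2/4}.$$

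*(b) If $\gamma(V_j)\le u\le1/4$, then*
$$\|g_j\|_{L^2(\gamma)}\le C\sqrt u\;\frac{R+\sqrt{\log(n/u)}}{\sqrt{\log(1/u)}}.$$

*Proof.* Translate so that $\mu=0$.

(a) Let $|z_i|=R$ with $i\ne j$. The variable $\xi=\langle x,z_j-z_i\rangle/|z_j-z_i|$ is standard normal under $\gamma$. We have $|z_j-z_i|\le2(h+R)$ and $|z_j|^2-R^2=4h(h+R)$. Hence
$$g_j(x)\le\big(2\langle x,z_j-z_i\rangle-|z_j|^2+R^2\big)_+\le4(h+R)(\xi-h)_+.$$
Since $g_j>0$ almost everywhere on $V_j$, both claims follow from (2).

(b) Put $h_0=\sqrt{2\log(n/u)}$ and $r=R+2h_0$. If $|z_j|>r$, then (a) gives $\|g_j\|_{L^2(\gamma)}\le C(1+R/h_0)\sqrt u$, which suffices.

Otherwise, remove all centers of norm greater than $r$. By (a), their cells have total measure at most $u$. The new cell of $z_j$ therefore has measure at most $2u\le1/2$. In particular, another center remains. The new function $g_j'\ge g_j$ is $4r$-Lipschitz, being the positive part of a minimum of affine functions with gradients $2(z_j-z_i)$.

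Define $h\ge0$ by $\bar\Phi(h)=2u$. Fact 1 and (2) give
$$\|g_j'\|_{L^2(\gamma)}^2\le16r^2\,\mathbb E(\xi-h)_+^2\le\frac{Cr^2u}{(1+h)^2}.$$
Finally, $2u=\bar\Phi(h)\ge(2\pi)^{-1/2}e^{-(1+h)^2/2}$ implies $(1+h)^2\ge c\log(1/u)$. ∎

From now on, $\|\cdot\|_k$ is the norm of $L^2(\gamma_k)$ and $R_k=\min_i|z_i-\mu_k|$. For a fixed class $k$, we use the identity
$$|x-z_i|^2-|x-\mu_k|^2=s_i^2-2s_i\xi_i, \tag{3}$$
where $s_i=|z_i-\mu_k|$ and each $\xi_i$ is standard normal under $\gamma_k$.

### A.2 Proof of Proposition 1

Let $B=C_0(1+\Delta^2)$ with $C_0>1$. The claim is trivial if $B^T>\rho$, so assume $B^T\le\rho\le e^d$. It suffices to prove that $w_{t-1}\le b$ implies $w_t\le Bb$ whenever $1\le b\le e^d$.

Write $K=K_t$, $u=1/(BbK)$ and $\ell=\log(1/u)$. By (1), it is enough to show that every cell has $P_0(V_j)\ge u$. Suppose that $P_0(V_j)<u$. Then $m_j\le bu<1/K$. We claim that
$$D_j\le C(1+\Delta^2)\,bu, \tag{4}$$
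with $C$ independent of $C_0$.

If $\ell\le8(1+\Delta^2)$, then Lemma 1(d) gives $D_j\le24bu(1+\ell)+12\Delta^2bu$, and (4) follows.

Now let $\ell>8(1+\Delta^2)$. Some class $l$ has $\gamma_l(V_j)\le u$. Since $\int(d\gamma_k/d\gamma_l)^2\,d\gamma_l\le e^{\Delta^2}$, the Cauchy–Schwarz inequality gives, for every $k$,
$$u_k:=\max\{u,\gamma_k(V_j)\}\le e^{\Delta^2/2}u^{1/2}\le u^{1/4}\le1/4.$$
Thus $\log(1/u_k)\ge\ell/4$ and $\log(K/u_k)\le2\ell$. Lemma 1(c), applied to a heaviest cell, gives $R_k\le\sqrt{2\ell}+1+\Delta\le3\sqrt\ell$. By Lemma 2(b), $\|g_j\|_k\le C\sqrt{u_k}$. As $g_j$ vanishes outside $V_j$, we get $\int g_j\,d\gamma_k\le Cu_k$. Therefore
$$D_j\le Cb\sum_k\pi_ku_k\le Cb\,\big(u+P_0(V_j)\big)\le2Cbu,$$
and (4) holds in this case too.

Inequality (4) says that $D_j\le C/(C_0K)$. For large $C_0$, this contradicts Lemma 1(a). ∎

**Remark (two variants).** Let $\rho\le e^d$ and $K_t\le\bar K\le e^d$, and put $B'=C(1+\Delta^2+\log(\rho\bar K))$ with $C$ large. If $w_{t-1}\le\rho$, then parts (a) and (d) of Lemma 1 force $m_j\ge1/(B'K_t)$ in every stable codebook. The largest weight then grows by a factor of at most $B'$ per round. Hence $q_{T,M}\le(B')^T/\rho$ also holds if each round resamples from $P_{t-1}$ instead of $P_0$.

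The same bound holds for globally optimal K-means with a floor on the masses $m_j$ (Bradley, Bennett, and Demiriz 2000), the type of constraint used in ImGCL. If the floor exceeds $1/(B'K_t)$, it supplies the bound on $m_j$ itself. Otherwise an unconstrained optimum is feasible, so every constrained optimum is an unconstrained one.

### A.3 Proof of Proposition 2

We choose $\varepsilon\le1/8$ first, then $c_M$ small, and then $C_M$ large. The constants written $c$, $C$ and $O_M(\cdot)$ below do not depend on these three choices. Since $\rho\ge M\ge2$ and $\tau\le\rho^{-C_M/1000}$, we may assume that $A\ge2$ and that $\rho^2\tau$ is below any required absolute constant. Put $K_0=\rho$. Then, for $t\ge1$,
$$M\le K_t\le K_{t-1}\le\rho,\qquad K_{t-1}\le2AK_t.$$

Let $\nu_{t,k}=2\pi_k+8\varepsilon/K_t$. Note that $\nu_{t,k}\ge1/\rho$ and $\sum_k\nu_{t,k}\le3$. We prove by induction that, for all $t<T$ and all $k$,
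$$w_t\le2\rho,\qquad \|(\pi_kw_t-\nu_{t,k})_+\|_k\le\tau,\qquad q_{t,k}\ge\nu_{t,k}/16. \tag{5}$$
This holds at $t=0$ because $\pi_k\le\nu_{0,k}\le3\pi_k$.

Assume (5) at time $t-1$ and consider round $t\le T$. Write $K=K_t$, $\nu_k=\nu_{t-1,k}$ and $P^k=\pi_kw_{t-1}\gamma_k$, so that $P_{t-1}=\sum_kP^k$. If $f\ge0$ vanishes outside a set of $\gamma_k$-measure at most $u$, where $u\ge\tau$, then (5) and Cauchy–Schwarz give
$$\int f\,dP^k\le(\nu_k\sqrt u+\tau)\|f\|_k\le2\nu_k\sqrt u\,\|f\|_k. \tag{6}$$

Assign each center to a nearest class mean. Let $J_k$ be the set of indices assigned to $\mu_k$, and let $n_k=|J_k|$. Every center outside $J_k$ is at distance at least $\delta/2$ from $\mu_k$.

**Step 1: Moving a center to a class mean.** Move any center $z_j$ to $\mu_k$. The cost of each class $l\ne k$ rises by at most $\int g_j\,dP^l$. By (3) and $s_i\ge R_k$, the cost of a point of class $k$ changes by at most
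$$\max_i(2s_i\xi_i-s_i^2)\le-\tfrac12R_k^2+\max_i\big(2s_i\xi_i-\tfrac12s_i^2\big)\le-\tfrac12R_k^2+G,$$
where $G=\max_i2\xi_i^2\,\mathbf 1\{\xi_i>s_i/4\}$.

By a union bound, the indices in $J_k$ contribute at most $C\log(n_k+2)$ to $\|G\|_k$. Each other index contributes at most $2(\mathbb E\xi^8)^{1/4}\bar\Phi(\delta/8)^{1/4}\le C\tau$, and $K\tau\le1$. So $\|G\|_k\le C\log(n_k+2)$.

By stability, the total change in cost is nonnegative. Using (6) with $u=1$, and $q_{t-1,k}\ge\nu_k/16$, we obtain
$$\nu_kR_k^2\le C\nu_k\log(n_k+2)+32\sum_{l\ne k}\int g_j\,dP^l\qquad\text{for all }j,k. \tag{7}$$

**Step 2: Every class has a nearby center.** Let $S=\max_l\nu_lR_l^2$, so that $\nu_lR_l\le\sqrt{3S}$ for all $l$. We claim that for every $k$ there is an index $j$ with
$$\sum_{l\ne k}\int g_j\,dP^l=O_M\Big(\frac{1+\sqrt{S/\log K}}{K}\Big). \tag{8}$$

If $K\ge4M$, choose $j$ with $\sum_l\gamma_l(V_j)\le u:=M/K$. Here $\log K=O_M(\log(1/u))$ and $\log(K/u)\le2\log K$. By Lemma 2(b) and (6),
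$$\int g_j\,dP^l=O_M\big(\nu_l\,u\,(1+R_l/\sqrt{\log K})\big),$$
and (8) follows.

If $K<4M$, mark one center nearest to $\mu_l$ for each $l\ne k$. Since $K\ge M$, some center $z_j$ is unmarked. Lemma 2(a) and (6) give $\int g_j\,dP^l\le C\nu_l(1+R_l)$ for $l\ne k$. This proves (8), because $K=O_M(1)$.

Apply (7) and (8) to the class that attains $S$. This gives $S\le C\log K+O_M(1+\sqrt S)$, so $S=O_M(\log K)$. The right side of (8) is therefore $O_M(1/K)$. Since $K\nu_k\ge8\varepsilon K_t/K_{t-1}\ge4\varepsilon/A$, inequality (7) now gives, for every $k$,
$$R_k^2\le C\log\rho+O_M(A/\varepsilon)\le\delta^2/16,$$
provided that $c_M$ is small and $C_M$ is large.

In particular, any center nearest to $\mu_k$ belongs to $J_k$, so $J_k$ is nonempty. For $j\in J_k$ and $l\ne k$, Lemma 2(a) applies to $\gamma_l$ with $h\ge\delta/8$ and $R_l\le2h$. It yields
$$\gamma_l(V_j)\le e^{-\delta^2/128}\le\tau^4,\qquad \|g_j\|_l\le Ce^{-\delta^2/256}\le\tau. \tag{9}$$
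By (6) and (7), for $j\in J_k$,
$$\sum_{l\ne k}\int g_j\,dP^l\le6\tau,\qquad R_k^2\le C\log(n_k+2). \tag{10}$$

**Step 3: No cell is too small.** Fix $k$, and let $v_k=\min_{j\in J_k}\gamma_k(V_j)$, attained at $j$. We claim that, for an absolute $c_1>0$,
$$v_k\ge\min\Big\{\frac18,\ \frac{c_1}{K\nu_k}\Big\}. \tag{11}$$

Suppose that $v_k<1/8$, and put $u=2\max\{v_k,\tau\}\le1/4$. Consider the codebook consisting only of the centers in $J_k$. By (9), the cell of $z_j$ in this codebook has $\gamma_k$-measure at most $v_k+K\tau^4\le u$. In particular, $n_k\ge2$.

Also $n_k\le\min\{1/v_k,K\}\le2/u$. By (10), both $R_k^2$ and $\log(n_k/u)$ are then at most $C\log(1/u)$. Lemma 2(b), applied to this smaller codebook, gives $\|g_j\|_k\le C\sqrt u$. Combining Lemma 1(a) for $b=2\rho$ with (6) and (10), we get
$$\frac{c_0}K\le D_j\le C\nu_ku+6\tau\le C\nu_kv_k+C\tau.$$
The last term is at most $c_0/(2K)$, so (11) follows. Since $c_1$ does not depend on $\varepsilon$, we may require $\varepsilon\le c_1/2$.

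**Step 4: The new sample.** Let $j\in J_k$. By (11), $P_0(V_j)\ge\pi_kv_k\ge c/\rho^2$. By (9), the other classes make up a fraction of at most $C\rho^2\tau^4\le\tau$ of this mass. As $J_k$ is nonempty,
$$q_{t,k}\ge\alpha_t\pi_k+(1-\alpha_t)\frac{1-\tau}K. \tag{12}$$

Suppose that $t<T$, so that $\alpha_t=1-\varepsilon$. Then (12) gives $q_{t,k}\ge\pi_k/2+\varepsilon/(2K)\ge\nu_{t,k}/16$. On each cell $V_j$ with $j\in J_k$, inequality (11) and $K\le K_{t-1}$ give
$$\pi_kw_t\le\pi_k+\frac{\varepsilon}{Kv_k}\le\pi_k+\max\Big\{\frac{8\varepsilon}K,\ \frac{\nu_k}2\Big\}\le\nu_{t,k}.$$
Every cell belongs to some $J_k$, so $w_t\le2+\rho/2\le2\rho$ everywhere. Moreover, $(\pi_kw_t-\nu_{t,k})_+$ is supported on the cells outside $J_k$, whose total $\gamma_k$-measure is at most $K\tau^4$. Its norm is thus at most $2\rho^{3/2}\tau^2\le\tau$. This proves (5) at time $t$.

At $t=T$, inequality (12) reads $q_{T,k}\ge(1-\tau)/K_T$. If $K_T=M$, the shares sum to one and are each at least $(1-\tau)/M$, so each is within $\tau$ of $1/M$. In that case every $J_k$ is a singleton. By (9), class $k$ falls outside its own cell with probability at most $M\tau^4\le\tau$. ∎

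### A.4 Proof of Proposition 3

Translate so that $\mu_1=0$. In both parts, the hypothesis ensures that $\pi_1\ge1/2$ once the constants are chosen.

**(a)** By (1), $w_t\ge1/\bar K$ for all $t$. Lemma 1(a) therefore gives $D_j\ge\lambda:=c\bar K^{-4}$ in every round. Put $r=\sqrt\lambda/6$. By Lemma 1(b), the centers are at least $6r$ apart. So $V_j$ contains the open ball of radius $3r$ around $z_j$.

Assume inductively that $w_{t-1}\le b$, and put $\beta=\sqrt{2\log b}$. All limits below are taken as $b\to\infty$ with $\bar K$ fixed, and they are uniform in everything else. If $m_j<\beta^{-3}$, then Lemma 1(d) gives
$$\lambda\le24\beta^{-3}\big(1+\beta^2/2+3\log\beta\big)+12/b,$$
which fails for large $b$. Hence $m_j\ge\beta^{-3}$ for all $j$. Since $\eta\Delta\le b^{-2}$, Lemma 1(c) gives
$$|z_j|\le\sqrt{\beta^2+6\log\beta}+\frac1{1+\beta^2}+\frac{\beta^3}b=\beta+o(1)\le\beta+r.$$

Let $E$ be the linear span of the centers. It has dimension at most $\bar K$, and $V_j=(V_j\cap E)\times E^\perp$. Move $z_j$ toward the origin by the distance $\min\{2r,|z_j|\}$, and call the resulting point $y$. Then $|y|\le\beta-r$. The ball in $E$ of radius $r/2$ around $y$ lies in $V_j$, and its points have norm at most $\beta-r/2$. For a constant $\kappa>0$ depending only on $\bar K$, it follows that
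$$\gamma_1(V_j)\ge\kappa\,e^{-(\beta-r/2)^2/2}=\frac{\kappa\,e^{r\beta/2-r^2/8}}b\ge\frac2b$$
when $b$ is large. Thus $P_0(V_j)\ge1/b$, and (1) gives $w_t\le b$.

**(b)** Assume inductively that $w_{t-1}\le2$. Write $K=K_t$ and $u=c_2/K$, where $c_2\le1/4$ is a small absolute constant. We show that $\gamma_1(V_j)\ge u$ for all $j$.

Suppose that this fails for some $j$. Then $m_j\le2(u+\eta)<1/K$, so a heaviest cell has an index $i\ne j$. By Lemma 1(c) and the hypothesis,
$$R_1\le|z_i|\le\sqrt{2\log(2K)}+1+2K\eta\Delta\le C\sqrt{\log K}.$$
Lemma 2(b) and Cauchy–Schwarz give $\int g_j\,d\gamma_1\le Cu$. For $k\ne1$, identity (3) gives $g_j\le2s_i^2+\xi_i^2+\xi_j^2$, so $\int g_j\,d\gamma_k\le C(\Delta^2+\log K)$. By Lemma 1(a),
$$\frac{c_0}K\le D_j\le\frac{Cc_2}K+C\eta(\Delta^2+\log K).$$
This is a contradiction when $c_2$ and the constant in the hypothesis are small.

Hence $P_0(V_j)\ge c_2/(2K)$ for all $j$, and $w_t\le1+2(1-\alpha_t)/c_2$. We now fix
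$$\varepsilon=\min\{1/8,\ c_1/2,\ c_2/2\}.$$
Then $w_t\le2$ for all $t<T$, and $w_T\le1+2/c_2$. ∎

## Appendix B: More Discussion of Resampling and K-means

**Cluster-Based Resampling.** The PBS rule is due to Kang et al. (2020), and the pseudo-label version studied here is taken from Zeng et al. (2023). Decreasing the number of clusters over time is an existing idea, used in progressive clustering (Zhang et al. 2020) and in the hierarchical curation of Vo et al. (2024). The latter pipeline clusters centroids and points near them, so it is not identical to (1), and our propositions do not apply to it directly. What we add is a finite-$K$ guarantee for a decreasing schedule, with a number of rounds that does not grow with $d$, and a proof that its rate is optimal.

**K-means under Imbalance.** The tendency of K-means to produce clusters of similar size is known as the uniform effect (Xiong, Wu, and Chen 2009). The threshold of Li and Cao (2026) is the analogue, in their two-ball model, of our threshold $\Delta^2\asymp\rho^{1/T}$ at $T=1$. Our lower bounds concern the iteration (1) and are not information-theoretic. Other estimators tolerate imbalance by different means, for example the truncated covariance method of Dong et al. (2026).

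**Proof Techniques.** Comparing the gain from inserting a center with the cost of deleting one is classical. It underlies the micro–macro inequalities of Graf, Luschgy, and Pagès (2012) and the local search analysis of Kanungo et al. (2004), from which we also take the idea of swapping a center with a reference point. The cell estimates of Graf, Luschgy, and Pagès are asymptotic in $K$, with constants that depend on the distribution. Here the distribution changes in every round, so the constants must be uniform. This uniformity comes from the isoperimetric estimate in Lemma 2 and the invariant (5).
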